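# Smoothing by discretized mollifiers: how many nodes preserve the Morse index?

Claude

*Autonomous unpublished manuscript*

**Abstract** Jongen and Stein proved that mollifying the min-function of the constraints of a regular nonlinear program preserves its Karush–Kuhn–Tucker points and their Morse indices. We determine how far this remains true when the convolution integral is replaced by a cubature sum. We treat dimensions $n\ge3$ and consistent rules with positive weights, chosen independently of the problem. Such a rule preserves the correspondence for all regular problems only if it uses, on average, at least $\varepsilon^{-\gamma_n+o(1)}$ nodes per cube of side $\varepsilon$, where $\varepsilon$ is the smoothing parameter and

$$\gamma_n=2-4^{2-n}\binom{2n-2}{n-1}.$$

This exponent is sharp. If the correspondence must hold uniformly under small perturbations of the data, the sharp exponent is $2n/(n+3)$. For cubic grids it is $n/2$. Quadratic programs on polytopes suffice for all three lower bounds.

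**Keywords** Nonlinear optimization · Mollifier · Morse index · Cubature · Lower bound

**AMS subject classifications** 90C31 · 90C30 · 65D32 · 11K38

## 1 Introduction

We study the smoothing of problems

$$P:\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\ge0,\quad i\in I,$$

where $I$ is finite and all functions are of class $C^2$. The feasible set is $M=\{G\ge0\}$ with $G=\min_{i\in I}g_i$.

Jongen and Stein [7, 8] replace $G$ by its mollification $G^\varepsilon=\eta_\varepsilon*G$. For regular problems and small $\varepsilon$, they obtain a one-to-one correspondence of Karush–Kuhn–Tucker (KKT) points which respects the Morse index. Their theorem concerns the exact convolution, which can rarely be evaluated. Cubature nodes that move with $x$ produce a sum of translates of $G$, in general again nonsmooth. Fixed nodes $z$ produce the smooth function $\sum_z w_z\eta_\varepsilon(x-z)G(z)$. We ask how many nodes are needed to extend the theorem to such sums.

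A mesh size $o(\varepsilon)$ makes the cubature error negligible for the position and the normal of the smoothed boundary. It does not suffice for the Morse index. Along an edge of $M$, an error of size $\varepsilon e$ that oscillates on the scale $\varepsilon$ changes the curvature by about $e/\varepsilon$. For $n\ge3$ and consistent rules with positive weights, we show that no choice of nodes avoids a polynomial cost, and we find its exponent. Our bounds do not address nodes adapted to the problem, or methods that use the functions $g_i$ separately.

The closest earlier results belong to discrepancy theory. On the $n$-sphere, the best error with which $m$ nodes integrate a single kink $|a\cdot z|$, uniformly in the unit vector $a$, has order $m^{-(n+3)/(2n)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [4], and upper bounds are given in [3, 11, 13]. Our exponent $2n/(n+3)$ corresponds to this rate.

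The theorem in [8], however, fixes the problem before $\varepsilon$ tends to zero. This forces accuracy only on some open set of orientations, and then faces of every codimension up to $n-1$ enter the answer. To our knowledge, the resulting exponent $\gamma_n$ and the lower bounds for Morse indices are new. Discrepancy of planar convex bodies under restricted rotations is studied in [2]. The lower bounds for smoothing in [9, 10] concern the dependence on the dimension, and not the structure of KKT points.

We borrow Beck's averaging of Fourier transforms over rotations [1], the Cassels–Montgomery inequality [12], random rules with local exactness [3], and the smoothing effect of integrating out variables [5].

## 2 Preliminaries

### 2.1 Regularity concepts

A feasible point $\bar x$ is a *KKT point* if $\nabla f(\bar x)=\sum_i\bar\lambda_i\nabla g_i(\bar x)$ with $\bar\lambda_i\ge0$, where the sum runs over the active constraints. Put $\mathcal L=f-\sum_i\bar\lambda_ig_i$, and let $T$ be the orthogonal complement of the active gradients. The point is *nondegenerate* if these gradients are linearly independent, their multipliers are positive, and $D^2\mathcal L(\bar x)|_T$ is nonsingular. Its *Morse index* is the number of negative eigenvalues of this form.

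The *Mangasarian–Fromovitz constraint qualification* (MFCQ) says that no convex combination of the active gradients vanishes. We call $P$ *regular* if $M$ is nonempty and compact, MFCQ holds on $M$, and all KKT points are nondegenerate. These are the assumptions of [8]. The data $(f,g_i)$ carry the topology of $C^2$ convergence on compact sets.

### 2.2 Mollifiers and cubature rules

Let $\eta(t)$ be proportional to $\exp(1/(|t|^2-1))$ for $|t|<1$ and zero otherwise, with $\int\eta=1$. Put $\eta_\varepsilon(x)=\varepsilon^{-n}\eta(x/\varepsilon)$.

**Theorem 2.1 ([7, 8])** *Let $P$ be regular. As $\varepsilon\to0$, the KKT points of $f$ on $\{G^\varepsilon\ge0\}$ accumulate only at KKT points of $P$. Each KKT point of $P$ has a neighborhood that contains exactly one of them for all small $\varepsilon$, and this one is nondegenerate with the same Morse index.*

A *rule* assigns to each small $\varepsilon>0$ a locally finite set $Z_\varepsilon\subset\mathbb R^n$ and weights $w_z>0$, $z\in Z_\varepsilon$. It defines

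$$\widetilde G^\varepsilon(x)=\sum_{z\in Z_\varepsilon}w_z\,\eta_\varepsilon(x-z)\,G(z)$$

and the problem $\widetilde P^\varepsilon$ of minimizing $f$ subject to $\widetilde G^\varepsilon\ge0$. Its cost is the mean number of nodes per cube of side $\varepsilon$,

$$m(\varepsilon)=\varepsilon^n\,\#\bigl(Z_\varepsilon\cap[0,1]^n\bigr).$$

We mostly use the rescaled measures

$$\nu=\sum_{z\in Z_\varepsilon}\varepsilon^{-n}w_z\,\delta_{z/\varepsilon},\qquad \sigma=\nu-dz .$$

Let $\Delta(\varepsilon)$ be the supremum of $|\int\psi\,d\sigma|$ over all 1-Lipschitz functions $\psi$ that vanish outside some ball of radius one. The rule is *consistent* if $\Delta(\varepsilon)\to0$. In that case $\nu$ has uniformly bounded mass on unit balls. The *cubic grid* of mesh size $h=h(\varepsilon)$ has $Z_\varepsilon=h\mathbb Z^n$ and $w_z=h^n$. It is consistent if $h=o(\varepsilon)$.

Constants $c,C>0$ do not depend on $\varepsilon$. We write $A\Subset B$ if the closure of $A$ is a compact subset of $B$, and we put $\hat\psi(\omega)=\int\psi(t)e^{-\mathrm i\omega\cdot t}dt$.

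## 3 The discretized smoothing approach

### 3.1 Main results

The following assumption is in force for the rest of the article.

**Assumption 3.1** *We have $n\ge3$, and all rules are consistent.*

A rule *preserves* a nondegenerate KKT point $\bar x$ of $P$ if there are a neighborhood $U$ of $\bar x$ and $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, the problem $\widetilde P^\varepsilon$ has exactly one KKT point in $U$, and this point is nondegenerate with the Morse index of $\bar x$.

The rule is *faithful* if it preserves all KKT points of all regular problems. It is *stably faithful* if, in addition, $U$ and $\varepsilon_0$ can be chosen to work for all data in some neighborhood of the data of $P$.

**Theorem 3.2** *For every consistent rule and every regular problem $P$, the KKT points of $\widetilde P^\varepsilon$ lie in any prescribed neighborhood of the KKT points of $P$, once $\varepsilon$ is small.*

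**Theorem 3.3** *Let $\gamma_n=2-4^{2-n}\binom{2n-2}{n-1}$.*

*(a) If a rule is faithful and $\gamma<\gamma_n$, then $m(\varepsilon)\ge\varepsilon^{-\gamma}$ for all small $\varepsilon$.*

*(b) For each $\gamma>\gamma_n$ there is a faithful rule with $m(\varepsilon)\le\varepsilon^{-\gamma}$ for all small $\varepsilon$.*

**Theorem 3.4** *Both parts of Theorem 3.3 hold for stably faithful rules, with $2n/(n+3)$ in place of $\gamma_n$.*

**Theorem 3.5** *If a cubic grid with $h=o(\varepsilon)$ is faithful, then $h=O(\varepsilon^{3/2})$. If $h=o(\varepsilon^{3/2})$, the grid is stably faithful.*

The critical exponents for $m(\varepsilon)$ are thus as follows. We do not decide what happens exactly at these exponents.

| | $n=3$ | $n=4$ | $n=5$ | general $n$ |
|---|---|---|---|---|
| faithful rules | $1/2$ | $3/4$ | $29/32$ | $\gamma_n$ |
| stably faithful rules | $1$ | $8/7$ | $5/4$ | $2n/(n+3)$ |
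| cubic grids | $3/2$ | $2$ | $5/2$ | $n/2$ |

The lower bounds use faithfulness only for the test problems of Sect. 3.5. Their proof therefore also gives the following statement.

**Corollary 3.6** *Suppose that a consistent rule satisfies $m(\varepsilon_k)\le\varepsilon_k^{-\gamma}$ for some $\gamma<\gamma_n$ and some sequence $\varepsilon_k\to0$. Then it fails to preserve a KKT point of some regular problem with quadratic objective and affine constraints.*

The number $\gamma_n$ comes from a triangular system. Define $\alpha_{n-1}=\alpha_n=0$ and

$$(2j+2)\,\alpha_j+\sum_{i>j}\alpha_i=2,\qquad 1\le j\le n-2. \tag{3.1}$$

The numbers $u_j=2-\sum_{i\ge j}\alpha_i$ satisfy $u_j=\frac{2j+1}{2j+2}u_{j+1}$ for $j\le n-2$. Hence $\alpha_j/\alpha_{j+1}=\frac{2j+3}{2j+2}$ for $j\le n-3$, so the $\alpha_j$ are nonincreasing, and

$$\sum_{j=1}^n\alpha_j=2-2\prod_{j=1}^{n-2}\frac{2j+1}{2j+2}=\gamma_n .$$

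We prove the positive statements in Sects. 3.2–3.4 and the lower bounds in Sects. 3.5–3.7.

### 3.2 Formulae for the gradient and the Hessian

For $\theta\in[0,1]$ put

$$H(x)=\int\eta(z-x/\varepsilon)\,G(\varepsilon z)\,\bigl(dz+\theta\,d\sigma(z)\bigr).$$

This is $G^\varepsilon$ for $\theta=0$ and $\widetilde G^\varepsilon$ for $\theta=1$. Let $\nu_x$ be the image of the positive measure $dz+\theta\sigma$ under $z\mapsto t=z-x/\varepsilon$, and let $\Gamma(t)=G(x+\varepsilon t)/\varepsilon$. Then

$$\nabla H(x)=-\int\Gamma\,\nabla\eta\,d\nu_x,\qquad D^2H(x)=\frac1\varepsilon\int\Gamma\,D^2\eta\,d\nu_x. \tag{3.2}$$

For small $\varepsilon$ we have $\int\eta\,d\nu_x>0$. Thus $H(x)\ge0$ implies $\operatorname{dist}(x,M)\le\varepsilon$, and $H(x)=0$ implies that $\Gamma$ has a zero in the unit ball. In the latter case $\Gamma$ is uniformly bounded and Lipschitz there. Replacing $\nu_x$ by $dt$ and integrating by parts gives

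$$\nabla H(x)=\sum_{i\in I}T_i\,\nabla g_i(x)+O(\varepsilon+\Delta(\varepsilon))\qquad\text{if }H(x)=0. \tag{3.3}$$

Here $T_i$ is the integral of $\eta$ over the set of $t$ for which $i$ is the first index attaining $G(x+\varepsilon t)$. We have $\sum_iT_i=1$, and $T_i>0$ implies $g_i(x)=O(\varepsilon)$. These estimates are uniform for bounded $x$ and data that are locally bounded in $C^2$.

**Lemma 3.7** *Let $\varepsilon_k\to0$ and $\theta_k\in[0,1]$, and let a sequence of data converge to the data of $P$. Let $x_k$ be KKT points of the corresponding problems with constraint $H\ge0$. If $x_k\to\bar x$, then $\bar x\in M$. If MFCQ holds at $\bar x$, it is a KKT point of $P$.*

*Proof* Feasibility follows because $G$ is nonnegative somewhere within distance $\varepsilon_k$ of $x_k$. If the multipliers of $x_k$ were unbounded, (3.3) would yield a vanishing convex combination of active gradients at $\bar x$. So they are bounded, and we may pass to the limit along a subsequence. □

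Since $M$ is compact, Theorem 3.2 follows.

Next consider

$$\Lambda(t)=\min_{1\le i\le p}\ell_i(t),\qquad \ell_i(t)=a_i\cdot t+b_i, \tag{3.4}$$

and let $L^i$ be the open set on which $\ell_i$ is the only minimizing function. The following lemma is a variant of Proposition 3.10 and Lemma 3.15 in [8].

**Lemma 3.8** *Let $a_1,\dots,a_p$ be linearly independent. The matrix $B=-\int\Lambda\,D^2\eta\,dt$ is positive semidefinite and vanishes on $N=\{v\mid a_1\cdot v=\dots=a_p\cdot v\}$. If every $L^i$ meets the open unit ball, then $\ker B=N$.*

*Proof* Two integrations by parts give

$$v^\top Bv=\sum_{i<l}\frac{((a_i-a_l)\cdot v)^2}{|a_i-a_l|}\int_{\overline{L^i}\cap\overline{L^l}}\eta\,dS .$$

The open unit ball stays connected when the faces of codimension at least two are removed. If it meets every $L^i$, the pairs $(i,l)$ with a positive surface integral therefore form a connected graph on $\{1,\dots,p\}$. □

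### 3.3 A sufficient condition

For $\Lambda$ as in (3.4), put

$$e(\varepsilon;a,b)=\sup_{u\in\mathbb R^n}\Bigl\|\int(\Lambda\,D^2\eta)(z-u)\,d\sigma(z)\Bigr\| .$$

**Proposition 3.9** *In each of the following statements, let the hypothesis hold for all $1\le p\le n-1$ and all $K>0$.*

*(a) Suppose that, for all linearly independent $\bar a_1,\dots,\bar a_p$, we have $e=o(\varepsilon)$ uniformly for $|a-\bar a|\le K(\varepsilon+\Delta(\varepsilon))$ and $|b|\le K$. Then the rule is faithful.*

*(b) If $e=o(\varepsilon)$ uniformly for $|a|,|b|\le K$, the rule is stably faithful.*

*Proof* Let $\bar x$ be a nondegenerate KKT point. If no constraint is active, the assertion is the stability of a nondegenerate critical point of $f$. Otherwise let $g_1,\dots,g_p$ be the active constraints. The others do not affect $G$ near $\bar x$, and we omit them.

Let $\Pi$ be the orthogonal projection onto $T$. Define a model problem $P_0$ by

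$$g_i^0(x)=\nabla g_i(\bar x)\cdot(x-\bar x),\qquad f^0(x)=\sum_i\bar\lambda_ig_i^0(x)+\tfrac12(x-\bar x)^\top\Pi D^2\mathcal L(\bar x)\Pi(x-\bar x).$$

Let $P_\theta$ have the data $\theta P'+(1-\theta)P_0$, where $P'=P$ in (a) and $P'$ is close to $P$ in (b). We smooth $P_\theta$ with the measure $dz+\theta\sigma$.

For $P'=P$, the point $\bar x$ is a KKT point of every $P_\theta$, with the same gradients, multipliers and restricted Hessian. Hence there is a closed ball $U$ around $\bar x$ in which, for all $\theta$, the constraint gradients are independent, the objective gradient is nonzero, and there is no other KKT point.

*Step 1: the index.* We claim that for small $\varepsilon$, all $\theta$, and $P'$ close to $P$, every smoothed KKT point in $U$ is interior to $U$ and nondegenerate with the index of $\bar x$.

It suffices to consider sequences of such points $x_k$, with multipliers $\mu_k$, along which $\varepsilon\to0$, $P'\to P$ and $\theta$ converges. We pass to subsequences freely and suppress the index $k$ on the data. Lemma 3.7 gives $x_k\to\bar x$. By (3.3),

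$$\mu_kT_i\to\bar\lambda_i>0,\qquad \mu_k\to\bar\mu:=\sum_i\bar\lambda_i,\qquad g_i(x_k)=O(\varepsilon).$$

In case (a), the pair $(x_k,(\mu_kT_i)_i)$ solves the nonsingular KKT system of $P_\theta$ up to $O(\varepsilon+\Delta)$. So in that case $|x_k-\bar x|=O(\varepsilon+\Delta)$.

Define $\Lambda_k$ by (3.4) with $a_i=\nabla g_i(x_k)$ and $b_i=g_i(x_k)/\varepsilon$. We may assume that these coefficients converge. The sets $L^i$ of the limit function satisfy $\int_{L^i}\eta=\lim T_i=\bar\lambda_i/\bar\mu>0$.

By Taylor's formula, $\Gamma=\Lambda_k+\varepsilon r_k$ on the unit ball, where $r_k$ is bounded and tends to $\frac12t^\top D^2g_i(\bar x)t$ locally uniformly on $L^i$. By (3.2), the Hessian of the smoothed Lagrangian is

$$\frac{\mu_k}\varepsilon\bigl(B_k+O(e)\bigr)+A_k,\qquad A_k=D^2f(x_k)-\mu_k\int r_k\,D^2\eta\,d\nu_{x_k},$$

where $B_k$, with kernel $N_k$, is the matrix of Lemma 3.8 for $\Lambda_k$.

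The measures $\nu_{x_k}$ converge weakly to $dt$, so $A_k$ converges to some $A$. The sets $L^i$ are invariant under translations in $T$. Integration by parts along $T$ therefore gives $A|_T=D^2\mathcal L(\bar x)|_T$.

Split the tangent space $\nabla f(x_k)^\perp$ into its intersection with $N_k$ and the orthogonal complement of that intersection. The first summand converges to $T$. On the second, $B_k$ is uniformly positive definite by Lemma 3.8.

If $p=n$, the first summand is zero, and $e=O(\Delta)=o(1)$ proves the claim. If $p<n$, then $e=o(\varepsilon)$. The first diagonal block of the Hessian tends to $D^2\mathcal L(\bar x)|_T$, the off-diagonal block is bounded, and the second diagonal block is at least $c/\varepsilon$. The claim follows by taking the Schur complement.

*Step 2: the number of points.* By (3.3), $\nabla H\ne0$ at the zeros of $H$ in $U$. So the pairs $(\theta,x)$ with $x\in U$ a smoothed KKT point form a compact set. By Step 1 and the implicit function theorem, the number of these points does not depend on $\theta$.

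For $\theta=0$, the function $H$ is concave and invariant along $T$. The KKT conditions say that $\Pi(x-\bar x)=0$ and that $x$ minimizes $\sum_i\bar\lambda_ig_i^0$ on $\{H\ge0\}\cap(\bar x+T^\perp)$. This convex set lies in $\{g^0\ge0\}$ by Jensen's inequality, and it contains a point with $H>0$ within $O(\varepsilon)$ of $\bar x$. The minimizers thus form a nonempty convex set within $O(\varepsilon)$ of $\bar x$. They are isolated by Step 1, so there is exactly one. □

### 3.4 Construction of the rules

We describe the rescaled measures $\nu$. The integrands are translates $\Psi(z)=(\psi\Lambda)(z-u)$, where $\psi$ is a derivative of $\eta$.

For a continuous, compactly supported function $\phi$ on $\mathbb R$ and $k\ge1$, we have

$$\Bigl|h\sum_{l\in\mathbb Z}\phi(s+lh)-\int\phi\Bigr|\le C_kh^k\|\phi^{(k)}\|, \tag{3.5}$$

where the norm is the total variation of the distributional derivative. This is elementary for $k=1$ and follows from Poisson summation for $k\ge2$.

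**Cubic grids.** The rescaled mesh size is $\bar h=h/\varepsilon$. On every line, $\Lambda$ is concave and Lipschitz, so the second derivative of $\Psi$ has bounded total variation. Applying (3.5) to one variable after another gives

$$\int\Psi\,d\sigma=O(\bar h^2) \tag{3.6}$$

for bounded $a,b$. Proposition 3.9(b) now proves the second assertion of Theorem 3.5.

The other two rules are random and have period 3 in each coordinate. Fix a small $\delta>0$ and put $L=\log(1/\varepsilon)$. By Hoeffding's inequality [6], a sum of independent centered variables bounded by numbers $c_i$ exceeds $L(\sum c_i^2)^{1/2}$ in absolute value with probability at most $2e^{-L^2/2}$.

Any set of parameters with $u\in[0,3]^n$ and $|a|,|b|\le L$ has an $\varepsilon^2$-net of size $\varepsilon^{-O(1)}$, and $\int\Psi\,d\sigma$ is $CL$-Lipschitz in these parameters. For small $\varepsilon$, some realization therefore satisfies the bounds below for all parameters under consideration, up to an error $O(L\varepsilon^2)$.

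**Proof of Theorem 3.4(b).** Divide space into cubes of side $h\asymp\varepsilon^{2/(n+3)+\delta}$, with $1/h\in\mathbb N$. On each cube take a composite Gauss rule of mesh size at most $\varepsilon^2$ that is exact for polynomials of degree at most $n+1$.

The nonnegative weight vectors on these nodes with the same exactness form a polytope. Its vertices have at most $\binom{2n+1}{n}$ nonzero entries. Write the Gauss weights as a convex combination of vertices, and choose a vertex with the corresponding probabilities, independently for the cubes of one period. Then $m(\varepsilon)=O(h^{-n})$ and $\Delta=O(h)$.

The expected error for $\Psi$ is $O(L\varepsilon^2)$. Only $O(h^{1-n})$ cubes meet both the support of $\Psi$ and a kink of $\Lambda(\cdot-u)$, and each contributes $O(Lh^{n+1})$. The remaining cubes contribute $O(Lh^{n+2})$ in total. Hence

$$e\le CL^2h^{(n+3)/2}+CL\varepsilon^2=o(\varepsilon).$$

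Apply Proposition 3.9(b) and take $\delta$ small. □

For Theorem 3.3(b) we use coordinates $z_1,\dots,z_n$ in an orthonormal basis $q_1,\dots,q_n$ that depends on $\varepsilon$. Call $a=(a_1,\dots,a_p)$ *transversal* if $|a|\le L$ and

$$\bigl|\det\bigl((a_{i_r}-a_{i_0})\cdot q_l\bigr)_{1\le r,l\le k}\bigr|\ge1/L$$

for all $k\ge1$ and all distinct indices $i_0,\dots,i_k$.

**Lemma 3.10** *The bases can be chosen so that, for any fixed linearly independent $\bar a_1,\dots,\bar a_p$, all $a=\bar a+O(\varepsilon^\delta)$ are transversal for small $\varepsilon$.*

*Proof* For $0<s<1$, the vectors $v_l(s)=(1,s^{n^l},s^{2n^l},\dots,s^{(n-1)n^l})$, $1\le l\le n$, form a Vandermonde basis. Let $d_1,\dots,d_k$ be independent vectors. Expanding $\det(d_r\cdot v_l(s))_{r,l\le k}$ by columns gives a polynomial of degree less than $n^{n+1}$. Distinct terms have distinct exponents, by uniqueness of expansions in base $n$. Every $k\times k$ minor of $(d_1,\dots,d_k)$ occurs as a coefficient, so the polynomial is nonzero.

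At $s=L^{-1/(2n^{n+1})}$ its absolute value is at least $cL^{-1/2}$ for small $\varepsilon$. Let $q_1,\dots,q_n$ be the Gram–Schmidt basis of these $v_l(s)$. Passing to it divides the determinant by a number at most $n^{k/2}$. The assertion follows because $\varepsilon^\delta=o(1/L)$. □

Put $\Psi_0=\Psi$ and $\Psi_j=\int\Psi\,dz_1\cdots dz_j$.

**Lemma 3.11** *Let $a$ be transversal and $|b|\le L$. For fixed $z_{j+1},\dots,z_n$, the function $z_j\mapsto\Psi_{j-1}$ satisfies $\|\partial_j^k\Psi_{j-1}\|\le L^{C_k}$ for $k\le j+1$. If $p\le j$, this holds for every $k$.*

*Proof* Regard $\psi$ and the $\ell_i$, translated by $u$, as functions on $\mathbb R^j$. Total variation is lower semicontinuous, so we may perturb $b$ and assume that no $j+2$ of the $\ell_i$ agree at a point. For $i_0\in J$ and $|J|\le j+1$, define the measure

$$m_J=\prod_{i\in J\setminus\{i_0\}}\delta_0(\ell_i-\ell_{i_0})\prod_{i\notin J}\mathbf 1_{\{\ell_i>\ell_{i_0}\}} .$$

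By transversality it is well defined and has mass at most $CL$ on unit balls.

If $|J|\le j$, Cramer's rule gives a vector $v\in q_j+\operatorname{span}(q_1,\dots,q_{j-1})$ with $|v|\le L^C$ for which all $a_i\cdot v$, $i\in J$, agree. Let $\pi$ denote integration over $z_1,\dots,z_{j-1}$. Then $\partial_j\pi=\pi\partial_v$, and hence

$$\partial_j\pi(\psi m_J)=\pi\bigl((\partial_v\psi)m_J\bigr)+\sum_{i\notin J}\bigl((a_i-a_{i_0})\cdot v\bigr)\,\pi(\psi m_{J\cup\{i\}}).$$

Moreover, $\partial_j(\psi\Lambda)=(\partial_j\psi)\Lambda+\sum_i(a_i\cdot q_j)\psi m_{\{i\}}$.

By induction, as long as $\min(k-1,p)\le j$, the derivative $\partial_j^k\Psi_{j-1}$ is a combination of terms $\pi(\psi'\Lambda)$ and $\pi(\psi'm_J)$. Here $\psi'$ is a derivative of $\psi$, we have $|J|\le\min(k,p)$, and the coefficients are bounded by powers of $L$. □

**Proof of Theorem 3.3(b).** Take $h_j\asymp\varepsilon^{\alpha_j+\delta}$ with $1/h_j\in\mathbb N$. We choose the coordinates of the nodes in the order $j=n,\dots,1$. For each tuple $(z_{j+1},\dots,z_n)$ already chosen, taken modulo 3, let $z_j$ run through $s+h_j\mathbb Z$ with a new independent shift $s$, uniform on $[0,h_j)$. All weights are $h_1\cdots h_n$. Then $m(\varepsilon)=O(\varepsilon^{-\gamma_n-n\delta})$.

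The error telescopes:

$$\int\Psi\,d\sigma=\sum_{j=1}^nE_j,\qquad E_j=h_{j+1}\cdots h_n\sum_{z_{j+1},\dots,z_n}\Bigl(h_j\sum_{z_j}\Psi_{j-1}-\Psi_j\Bigr).$$

The same identity for Lipschitz integrands, with $k=1$ in (3.5), shows $\Delta=O(\varepsilon^\delta)$.

Let $a$ be transversal and $p\le n-1$. Given the outer coordinates, the terms of $E_j$ are independent and centered, and at most $C/(h_{j+1}\cdots h_n)$ of them can be nonzero. For $j\le n-2$, Lemma 3.11, (3.5), Hoeffding's inequality and (3.1) give

$$|E_j|\le L^Ch_j^{j+1}(h_{j+1}\cdots h_n)^{1/2}=O(L^C\varepsilon^{1+\delta}).$$

For $j\ge n-1$ we have $p\le j$, so $|E_j|\le L^{C_k}h_j^k$ for every $k$. Thus $e=o(\varepsilon)$ uniformly for transversal $a$ and $|b|\le L$. By Lemma 3.10 and Proposition 3.9(a), the rule is faithful. Finally take $\delta$ small. □

### 3.5 Test problems and the curvature along an edge

Let $1\le j\le n-2$. For $t\in\mathbb R^n$ write $t'=(t_1,\dots,t_j)$ and $t''=(t_{j+2},\dots,t_n)$, and put

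$$\Lambda_j(t)=t_{j+1}+\min(0,t_1,\dots,t_j).$$

Then $\Phi_j:=\eta*\Lambda_j$ has the form $t_{j+1}+\varphi_j(t')$. By Lemma 3.8, $D^2\varphi_j$ is negative definite on the open unit ball of $\mathbb R^j$. Hence $\nabla\varphi_j$ maps this ball onto an open set $\mathcal M_j$, and $\mathcal M_j\subset\{\lambda\mid\lambda_i>0,\ \sum_i\lambda_i<1\}$.

Choose $y\in(0,1)^n$, $R\in O(n)$, $\kappa\in(1,2)$ and $\lambda\in\mathcal M_j$. In the coordinates $t=R^\top(x-y)$, put $g_0=t_{j+1}$ and $g_i=t_{j+1}+t_i$ for $1\le i\le j$. The test problems are

$$P_j^\pm:\quad\min\ t_{j+1}+\lambda\cdot t'\pm\frac\kappa2|t''|^2\quad\text{subject to}\quad g_0,\dots,g_j\ge0,\quad 1-\sum_{i=0}^jg_i\ge0,\quad t''\in[-1,1]^{n-j-1},$$

where the cube is described by the functions $1-t_i$ and $1+t_i$.

The feasible set is a simplex times a cube. The linear part of the objective is a convex combination of $g_0,\dots,g_j$ with positive coefficients. The KKT points have $t'=0$ and $t_{j+1}=0$, with $t''=0$ for $P_j^+$ and $t''\in\{0,\pm1\}^{n-j-1}$ for $P_j^-$. All are nondegenerate, so both problems are regular. The index of $y$ is $0$ in $P_j^+$ and $n-j-1$ in $P_j^-$. Fix $r=r(n)\in(0,1/2)$ such that $G=\Lambda_j(t)$ for $|t|\le2r$.

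A parameter $(y,R,\kappa,\lambda^1,\dots,\lambda^{n-2})$, with $\lambda^j\in\mathcal M_j$, specifies these problems for all $j$. Call it *good at $\varepsilon$* if, for all $j$ and both signs, every nondegenerate smoothed KKT point with $|t|<r$ has the index of $y$ and, in the case of $P_j^+$, satisfies $|t''|\le3\sqrt\varepsilon$.

**Lemma 3.12** *For a faithful rule there is a nonempty open product set $Y\times\mathcal O\times\mathcal K\times\prod_j\mathcal M_j'$ of parameters which are good at all $\varepsilon$ below a common threshold. For a stably faithful rule one can take $\mathcal O=O(n)$.*

*Proof* The smoothed feasible set is compact, contains $t=2\varepsilon e_{j+1}$, and satisfies $g_i\ge-2\varepsilon$. So a global minimizer of the smoothed problem $P_j^+$ has $|t''|\le3\sqrt\varepsilon$. It also has $g_i=O(\varepsilon)$, locally uniformly in the parameter. By (3.3) it is a KKT point.

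By faithfulness and Lemma 3.7, each smoothed problem has only one KKT point with $|t|<r$ for small $\varepsilon$, and this point has the correct index. Thus each parameter is good at all sufficiently small $\varepsilon$.

For fixed $\varepsilon$, the smoothed data depend continuously on the parameter, and nondegenerate KKT points persist with their indices. The parameters that are good at $\varepsilon$ therefore form a closed set. So do those that are good at all $\varepsilon<1/k$. By Baire's theorem, one of the latter sets has interior points.

For a stably faithful rule, the first two paragraphs give a common threshold near each parameter. Compactness of $O(n)$ yields the second assertion. □

From now on the rule is faithful. Choose open balls $Y_0\Subset Y_1\Subset Y$. For given $j$, choose open balls $S\Subset S_1\Subset\{s\in\mathbb R^j\mid|s|<1\}$ with $\nabla\varphi_j(\overline{S_1})\subset\mathcal M_j'$. For $R\in\mathcal O$ and $b\in\mathbb R^n$, define

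$$W(u)=\int\eta(u-R^\top z)\,d\nu(z),\qquad F(u)=\frac1{W(u)}\int\eta(u-R^\top z)\,\Lambda_j(R^\top z-b)\,d\nu(z).$$

Subscripts on $F$, $W$ and $\eta$ now denote partial derivatives. The function $F$ does not depend on $b''$, and changing $b_{j+1}$ adds a constant to it. Moreover,

$$F(u)-\Phi_j(u-b)=\frac1{W(u)}\int\eta(u-R^\top z)\bigl(\Lambda_j(R^\top z-b)-\Phi_j(u-b)\bigr)\,d\sigma(z). \tag{3.7}$$

Hence this difference and $W-1$ tend to zero with all their derivatives, uniformly in $u$, $b$ and $R$.

**Lemma 3.13** *Let $\varepsilon$ be small, $R\in\mathcal O$, $\varepsilon Ru\in Y_0$ and $u'-b'\in S$. Then*

$$|F_{nn}(u)|\le C\bigl(\varepsilon+|\nabla F_n(u)|^2\bigr), \tag{3.8}$$

*and $|F_{nn}(u)|\le C_\delta\,\varepsilon^{1-\delta}$ for every $\delta>0$.*

*Proof* We first work on the larger sets $Y_1$ and $S_1$. We shall make $x=\varepsilon Ru$ a smoothed KKT point of a test problem with $y=\varepsilon Rb$. For that problem, $t=\varepsilon(u-b)$ and $\widetilde G^\varepsilon=\varepsilon WF$ on $|t|<r$. The positive factor $W$ does not affect KKT points, their nondegeneracy or their indices.

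Choose $b_{j+1}$ so that $F(u)=0$. Put

$$\mu=1/F_{j+1}(u)=1+o(1),\qquad \lambda=\mu\,(\nabla F(u))' .$$

Given $\kappa\in\mathcal K$ and a sign, choose $b''$ so that $\pm\kappa t''=\mu(\nabla F(u))''$. By (3.7), we have $t\to0$, $y\in Y$ and $\lambda\in\mathcal M_j'$ for small $\varepsilon$. So the parameter is good, and $x$ is a KKT point with multiplier $\mu$ for the constraint $\varepsilon F\ge0$.

The vectors $v_i=e_i-\mu F_ie_{j+1}$, $i\ne j+1$, form a basis of the tangent space. Let $Q=(v_i^\top D^2F\,v_l)$. Its leading $j\times j$ block is uniformly negative definite. Let $\Sigma$ be the Schur complement of that block. The restricted Hessian of the Lagrangian then has $j$ positive directions, and the rest of its inertia is that of

$$\pm\kappa\,\mathrm{Id}-\frac\mu\varepsilon\,\Sigma .$$

Since $\Sigma$ does not depend on $\kappa$ or on the sign, we can choose $\kappa\in\mathcal K$ for which both matrices are nonsingular. As the parameter is good, the matrix with the plus sign is positive definite and the other is negative definite. The bound on $t''$ applies as well. Therefore

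$$\|\Sigma\|\le C\varepsilon,\qquad|F_n|\le C\sqrt\varepsilon .$$

The last diagonal entry of $\Sigma$ equals $F_{nn}+O(F_n^2+|\nabla F_n|^2)$. This proves (3.8).

At a point of the smaller sets, $|F_n|\le C\sqrt\varepsilon$ holds on a surrounding ball of fixed radius, and all derivatives of $F_n$ are bounded. Taylor's formula and the equivalence of norms on polynomials give $|\nabla F_n|\le C_k(\sqrt\varepsilon/d+d^{k-1})$ for every $k$ and small $d>0$. Take $d=\varepsilon^{1/(2k)}$ with $k>1/\delta$, and insert the result in (3.8). □

### 3.6 A spectral estimate

Fix $R\in\mathcal O$ and $u$ with $\varepsilon Ru\in Y_0$. We move the kink by taking $b=u-(s,0)$ with $s\in S$. Writing $t=u-R^\top z$, the quotient rule gives

$$\mathcal R(s):=W(u)F_{nn}(u)=\int(\eta_{nn}+c_1\eta_n+c_0\eta)(t)\;\Lambda_j\bigl((s,0)-t\bigr)\,d\nu(z).$$

The coefficients $c_1=-2W_n/W$ and $c_0=2W_n^2/W^2-W_{nn}/W$ do not depend on $s$, and they tend to zero uniformly.

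Consider the operator $\mathcal D=\partial_1\cdots\partial_j(\partial_1+\dots+\partial_j)$ of order $j+1$. Its last factor maps $\min(0,s_1,\dots,s_j)$ to one minus the indicator of the positive orthant. Hence

$$\mathcal D\min(0,s_1,\dots,s_j)=-\delta_0 .$$

Fix a nonzero function $\chi\in C_c^\infty(S)$ with $\chi\ge0$. For $k=0,1,2$ put

$$\psi_k(t)=\chi(t')\,\partial_n^k\eta(t),\qquad J_k(u,R,\xi)=\int\psi_k(t)\,e^{\mathrm i\xi\cdot t}\,d\nu(z).$$

For $\xi$ in $V_j:=\mathbb R^j\times\{0\}$, integration by parts in $s$ yields

$$J_2+c_1J_1+c_0J_0=(-1)^j\int\mathcal R(s)\;\mathcal D\bigl(\chi(s)e^{\mathrm i\xi'\cdot s}\bigr)\,ds. \tag{3.9}$$

Since $S$ lies in the unit ball, $\hat\psi_0(0)>0$ and $\psi_2\ne0$. Fix $\omega^*$ with $\hat\psi_2(\omega^*)\ne0$.

Let $\zeta\ge0$ be a nonzero Lipschitz function with compact support in $Y_0$. Define the finite measure $d\nu^0(z)=\zeta(\varepsilon z)\,d\nu(z)$ and its normalized spectrum

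$$d\mathcal E(\omega)=(2\pi)^{-n}\varepsilon^n\,|\widehat{\nu^0}(\omega)|^2\,d\omega .$$

Choose nonempty open sets $\mathcal O_0\Subset\mathcal O_1\Subset\mathcal O$, all equal to $O(n)$ in the stably faithful case. Put $\mathcal C_j=\bigcup_{R\in\mathcal O_0}RV_j$. Finally, fix $\delta\in(0,1)$ and put $\tau=\varepsilon^{1-\delta}$.

**Proposition 3.14** *For $1\le j\le n-2$, all small $\varepsilon$ and all $\rho\ge1$,*

$$\mathcal E\bigl(\mathcal C_j\cap\{\rho\le|\omega|\le2\rho\}\bigr)\le C\tau^2\rho^{\,n+j+2}+C/\rho .$$

*Proof* Define $J_k^0$ like $J_k$, with $\nu^0$ in place of $\nu$. This function is bounded, vanishes unless $\varepsilon Ru\in Y_0$, and equals $\zeta(\varepsilon Ru)J_k+O(\varepsilon)$. For every $\xi\in\mathbb R^n$, Plancherel's theorem gives

$$\varepsilon^n\int|J_k^0|^2\,du=\int|\hat\psi_k(R^\top\omega-\xi)|^2\,d\mathcal E(\omega). \tag{3.10}$$

For $k=0$ this shows that $\mathcal E$ has uniformly bounded mass on unit balls. In particular, we may assume that $\rho$ is large.

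By Lemma 3.13, $|\mathcal R|\le C\tau$ on $S$. The right side of (3.9) is a finite sum of monomials in $\xi$ of degree at most $j+1$, multiplied by Fourier transforms of functions $\mathcal R\,\partial^\alpha\chi$. Plancherel's theorem in $s$ therefore gives

$$\varepsilon^n\int\int_{\xi\in V_j,\ |\xi|\le4\rho}|J_2^0+c_1J_1^0+c_0J_0^0|^2\,d\xi\,du\le C\tau^2\rho^{2j+2}. \tag{3.11}$$

We remove the terms with $c_0$ and $c_1$ by means of a weight. The set

$$\mathcal A=\{R\xi\mid R\in\mathcal O_1,\ \xi\in V_j,\ 1/2<|\xi|<4\}$$

is open. Put $\beta(\omega)=\operatorname{dist}(\omega,\mathbb R^n\setminus\rho\mathcal A)^{n+1}$. Then $\beta\le C\rho^{n+1}$ everywhere, $\beta\ge c\rho^{n+1}$ on the set in the assertion, and

$$\beta(\tilde\omega)\le C\bigl(\beta(\omega)+|\omega-\tilde\omega|^{n+1}\bigr). \tag{3.12}$$

With Haar measure $dR$, let

$$\Omega_k(\omega)=\int_{\mathcal O}\int_{V_j}\beta(R\xi)\,|\hat\psi_k(R^\top\omega-\xi)|^2\,d\xi\,dR .$$

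From (3.10) and (3.11) we obtain

$$\int\Omega_2\,d\mathcal E\le C\tau^2\rho^{\,n+2j+3}+o(1)\int(\Omega_0+\Omega_1)\,d\mathcal E, \tag{3.13}$$

where $o(1)$ is uniform in $\rho$.

The image of $dR\,d\xi$ on $O(n)\times V_j$ under $(R,\xi)\mapsto R\xi$ is a constant multiple of $|\omega|^{j-n}d\omega$. The rapid decay of $\hat\psi_k$, inequality (3.12) and the bound for $\mathcal E$ on unit balls thus imply

$$\int\Omega_k\,d\mathcal E\le C\rho^{j-n}\Bigl(\int\beta\,d\mathcal E+\rho^n\Bigr).$$

For a lower bound, let $\omega=\rho R_1\xi_1\in\rho\mathcal A$ with $R_1\in\mathcal O_1$ and $\xi_1\in V_j$. The set $\mathcal O$ contains a neighborhood of $R_1$ of fixed radius. As $R$ ranges over it, $R^\top\omega/\rho$ has a density bounded below on a spherical cap of fixed size around $\xi_1$. On this cap the projection onto $V_j^\perp$ is a submersion.

Consequently, on a set of $R$ of measure at least $c\rho^{j-n}$, the $V_j^\perp$-component of $R^\top\omega$ lies within a fixed small distance of that of $\omega^*$. For each such $R$ there is a ball of fixed radius in $V_j$ on which $|\hat\psi_2(R^\top\omega-\xi)|\ge c$ and $|R\xi-\omega|\le C$. By (3.12),

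$$\Omega_2(\omega)\ge\rho^{j-n}\bigl(c\beta(\omega)-C\bigr)\qquad\text{on }\rho\mathcal A .$$

Insert both bounds in (3.13). For small $\varepsilon$, the multiple of $\int\beta\,d\mathcal E$ on the right is absorbed on the left, and

$$\int\beta\,d\mathcal E\le C\tau^2\rho^{\,2n+j+3}+C\rho^n .$$

Division by $c\rho^{n+1}$ proves the assertion. □

### 3.7 The lower bounds

For $\rho_1,\dots,\rho_n>0$, consider the box $B_R=\{\omega\mid|(R^\top\omega)_i|\le\rho_i\text{ for all }i\}$. The function $\prod_i(1-|(R^\top\omega)_i|/\rho_i)_+$ is at most one and is supported in $B_R$. Its Fourier transform is nonnegative and equals $\prod_i\rho_i$ at the origin.

Integrate this function against $|\widehat{\nu^0}|^2$ and keep only the diagonal terms. The measure $\nu^0$ has total mass at least $c\varepsilon^{-n}$ and at most $\varepsilon^{-n}m(\varepsilon)$ atoms. The Cauchy–Schwarz inequality gives the Cassels–Montgomery estimate

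$$\mathcal E(B_R)\ge c\,\frac{\rho_1\cdots\rho_n}{m(\varepsilon)}. \tag{3.14}$$

**Proof of Theorem 3.4(a).** Here $\mathcal C_1=\mathbb R^n$. Take all $\rho_i=\tau^{-2/(n+3)}$. Summing Proposition 3.14 with $j=1$ over dyadic shells gives $\mathcal E(B_R)\le C$. By (3.14), $m(\varepsilon)\ge c\,\varepsilon^{-(1-\delta)2n/(n+3)}$, and $\delta$ is arbitrary. □

**Proof of Theorem 3.3(a).** Take $\rho_i=\tau^{-\alpha_i}$, so that $\rho_1\ge\dots\ge\rho_{n-1}=\rho_n=1$. We average $\mathcal E(B_R)$ over $R$ in a nonempty open set $\mathcal O_*\Subset\mathcal O_0$.

Let $K\ge2\sqrt n$ be a large constant. The boxes lie in $\{|\omega|\le K\rho_1\}$, and the frequencies $|\omega|\le K$ contribute $O(1)$. It remains to consider, for $1\le j\le n-2$, the range

$$K\rho_{j+1}\le|\omega|\le K\rho_j .$$

If such an $\omega$ lies in $B_R$, its distance from $RV_j$ is at most $\sqrt n\,\rho_{j+1}\le\sqrt n\,|\omega|/K$. For $K$ large and $R\in\mathcal O_*$, this forces $\omega\in\mathcal C_j$.

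The last $n-j$ coordinates of a uniform point on the unit sphere have a bounded density on the ball of radius $1/2$. Hence the set of $R$ with $\omega\in B_R$ has measure at most $C\prod_{i>j}(\rho_i/|\omega|)$. By Proposition 3.14, a dyadic shell of radius $\rho$ in this range contributes at most

$$C\tau^2\rho^{2j+2}\prod_{i>j}\rho_i+C/\rho$$

to the average. The sum over these shells is at most

$$C\tau^2\rho_j^{2j+2}\prod_{i>j}\rho_i+C,$$

which is bounded by (3.1). So $\mathcal E(B_R)\le C$ for some $R$, and (3.14) gives

$$m(\varepsilon)\ge c\,\rho_1\cdots\rho_n=c\,\varepsilon^{-(1-\delta)\gamma_n}.$$

Since $\delta$ is arbitrary, Theorem 3.3(a) and Corollary 3.6 follow. □

**Proof of the first assertion of Theorem 3.5.** Take $j=1$ and $\bar h=h/\varepsilon\to0$. The function $\Phi_1$ does not depend on its last variable, so (3.6) and (3.7) give $|\nabla F_n|=O(\bar h^2)$. By (3.8) and (3.9),

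$$|J_2|\le o(1)+C(1+|\xi|^2)(\varepsilon+\bar h^4)\qquad\text{for }\xi\in V_1,\ R\in\mathcal O,\ \varepsilon Ru\in Y_0.$$

With $\omega_k=2\pi k/\bar h$, Poisson summation gives

$$J_2=\sum_{k\in\mathbb Z^n}e^{\mathrm i\omega_k\cdot Ru}\,\hat\psi_2(R^\top\omega_k-\xi).$$

Rational directions are dense, so we can fix $k\ne0$ and $R_0\in\mathcal O$ with $k/|k|=R_0e_1$. As $\bar h\to0$, there are $R\to R_0$ and $\xi\in V_1$ with $|\xi|=O(1/\bar h)$ such that $R^\top\omega_k-\xi=\omega^*$. All other terms of the sum contribute $o(1)$ in total, so $|J_2|\ge c$.

It follows that $c\le o(1)+C\varepsilon/\bar h^2$. Thus $\bar h^2=O(\varepsilon)$, that is, $h=O(\varepsilon^{3/2})$. □
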